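# How Fast Can a ReLU ConvNet Landscape Converge? Worst-Case Exponents for Ordered and Synthetic Samples

Claude

*Autonomous unpublished manuscript*

Abstract—**One new object changes the loss landscape of $k$ objects by $O(1/k)$, but this does not say how far that landscape is from the landscape of the full dataset. We study how small this distance can be made. We fix a ReLU network of any depth, with arbitrary weight sharing, a trainable output bias, cross-entropy loss, bounded inputs and a ball of parameters. The rows of its matrix products define an integer $r$, the crease rank. If $r\ge1$, every dataset has an ordering whose first $k$ objects reproduce the gradient and the Hessian within $k^{-1/2-1/(2r)}$, almost everywhere on the ball. On worst-case datasets, no $k$ synthetic objects with weights of modulus at most $k$ do better. For the loss itself, the optimal exponent is $1/2+3/(2r)$ whenever $r\ge3$ and $r$ attains an elementary upper bound, such as the size of the receptive field. On balls around the origin, we show that this bound is attained, and compute $r$, for 1D and 2D ConvNets with enough channels, including networks with one pooling layer or a fully connected head. All rates hold up to constants and powers of $\log k$ that depend on the network and the ball.**

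## I. Introduction

The landscape of a sample is a substitute for the landscape of all the data, and one wants to know how large the sample must be. Meshkov, Kiselev and Grabovoy [1], following [2], approach this through the increment $|\mathcal L_{k+1}-\mathcal L_k|$ near an optimum. They write a ConvNet as a product of matrices, estimate its Hessian norm, and obtain a bound of order $1/k$. Depth, kernel size, channels and pooling enter the constant.

Increments of order $1/k$ are not summable. In a random order, the distance from $\mathcal L_k$ to the full landscape is typically of order $k^{-1/2}$, even at one parameter value. This leaves two questions. Can the landscape converge at rate $1/k$ if the objects are well chosen? If not, which feature of the architecture limits the rate? The same questions arise in coreset selection [3] and dataset distillation [4]–[6], where a few real or synthetic objects should reproduce the loss, gradient or curvature of a dataset.

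We show that the relevant feature is a rank. As a function of its input, a ReLU network bends along hyperplanes. The *crease rank* $r$ is the largest number of independent ways in which the parameters can move one such hyperplane.

Our contributions are as follows. They concern a fixed network and parameter ball under Assumption 1, and rates are given up to logarithmic factors.

- For every architecture with $r\ge1$, the optimal worst-case rate for the gradient, the Hessian and the outer-product Hessian is $k^{-1/2-1/(2r)}$. One ordering of the real data attains it for all $k$. Synthetic objects with weights of modulus at most $k$ cannot improve it.
- For the loss, the same ordering attains $k^{-1/2-3/(2\max(\rho,3))}$, where $\rho\ge r$ is at most the size of the receptive field. The worst-case lower bound is $k^{-1/2-3/(2r)}$ for $r\ge1$. The two match when $r=\rho\ge3$.
- On balls around the origin, we prove $r=\rho$ and give its value for the network types considered in [1], under explicit conditions on channels, kernels and biases. With a linear head, the exponents then do not depend on the image size.

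## II. Related Work

**Convergence of Loss Landscapes.** Increment bounds were obtained for fully connected networks in [2] and for ConvNets in [1]. For independent samples, uniform convergence of smooth losses and their derivatives is studied in [7], [8], and of nonsmooth losses in [9]. These are rates of Monte Carlo type. Duersch et al. [10] argue that ReLU gradient jumps affect the landscape in a way that the Hessian misses.

**Selecting and Ordering Data.** Karnin and Liberty [11] derive coresets from discrepancy and reach the rate $1/k$ for several analytic classes. Sign balancing is used to order fixed vectors in [12], and gradients along a training trajectory in [13]. Here one order must serve a whole ball of parameters, on which the gradient is discontinuous.

**Zonoids and Half-Spaces.** The closest results concern a single neuron. Approximating averages of ReLU functions is equivalent to approximating zonoids. There, the exponent $1/2+3/(2r)$ comes from the lower bound of Bourgain, Lindenstrauss and Milman [14] and the upper bounds of Matoušek [15] and Siegel [16]. The exponent $1/2+1/(2r)$ for half-spaces is due to Alexander [17] and Matoušek [18]. Related entropy and sketching lower bounds appear in [19], [20].

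In a network, many neurons interact through later layers and through the loss. General shatter-function bounds [21] then give a gain over $1/2$ governed by the whole input dimension or the number of parameters. Our main step is to show that the interactions cost only logarithms. Lemma 2 adapts the multiscale approximations of [15], [16], [18]. The way Lemma 1 combines them is inspired by multilevel range searching [22] and sparse grids [23].

## III. Preliminaries

### A. General notation

An object is $\xi=(\mathbf x,y)$ with $\mathbf x\in X=[-1,1]^D$ and $y\in\{1,\dots,K\}$, $K\ge2$. A dataset is a list $\xi_1,\dots,\xi_m$, possibly with repetitions. The loss $\ell(\xi,\theta)$ is the cross-entropy of the logits $f_\theta(\mathbf x)$. Its Hessian in $\theta$ is $\mathbf H$, and its outer-product Hessian is

$$\mathbf H_O=\mathbf J^\top\mathbf A\mathbf J,\qquad \mathbf J=\partial_\theta f_\theta(\mathbf x),\qquad \mathbf A=\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^\top,$$

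where $\mathbf p$ is the softmax of the logits. All these quantities depend only on the centered logits $\bar f_\theta$, obtained by subtracting the mean logit.

The letter $c$ denotes positive constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Omega$ hide constants and powers of the logarithm of the size variable. These may depend on the network and the ball, but not on $k$, $m$ or the data.

### B. Assumptions

**Assumption 1.** *The parameter $\theta=(\mathbf w,\beta)$ ranges over a closed ball $\Theta\subset\mathbb R^P$ of positive radius. With $\mathbf x^{(0)}=\mathbf x$ and $\sigma$ the ReLU,*

$$\mathbf z^{(p)}=\mathbf T^{(p)}\mathbf x^{(p-1)}+\mathbf b^{(p)},\quad \mathbf x^{(p)}=\sigma(\mathbf z^{(p)}),\quad p=1,\dots,L,$$

$$f_\theta(\mathbf x)=\mathbf T^{(L+1)}\mathbf x^{(L)}+\beta,$$

*where all entries of $\mathbf T^{(p)}$ and $\mathbf b^{(p)}$ are affine functions of $\mathbf w$.*

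This covers convolutions, average pooling and networks without hidden biases. It also covers max pooling, since $\max(a,b)=\sigma(a-b)+\sigma(b)-\sigma(-b)$. The center of $\Theta$ need not be a minimizer.

### C. Prefixes and summaries

Let $G$ be one of $\ell$, $\nabla_\theta\ell$, $\mathbf H$, $\mathbf H_O$. For each object, $G$ is defined for almost every $\theta$. Put

$$G_k=\frac1k\sum_{i\le k}G(\xi_i,\cdot),\qquad \|G_k\|_\Theta=\operatorname*{ess\,sup}_{\theta\in\Theta}\|G_k(\theta)\|,$$

and write $\mathcal L_k$ when $G=\ell$.

A *summary of size $k$* is a function $\sum_{i\le k}\omega_iG(\xi_i',\cdot)$, with arbitrary objects $\xi_i'$ and real weights $|\omega_i|\le k$. Prefixes are summaries. A soft label can be represented by $K$ weighted objects.

## IV. Matrix-Product Network Representation

Replace $\sigma$ in every layer by a fixed diagonal 0–1 matrix $\mathbf\Lambda^{(p)}$. Each coordinate of each $\mathbf z^{(p)}$ becomes a polynomial $z(\mathbf x,\theta)$ that is affine in $\mathbf x$. Without biases, it is a coordinate of

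$$\mathbf T^{(p)}\mathbf\Lambda^{(p-1)}\cdots\mathbf\Lambda^{(1)}\mathbf T^{(1)}\mathbf x .$$

We call these finitely many polynomials *gates*. In the same way, $\bar f$ gives finitely many vector polynomials $g_i(\mathbf x,\theta)$, called *pieces*. The signs of all gates determine which piece equals $\bar f$.

### A. Crease rank

A hyperplane is a *crease* of $\bar f_\theta$ if $\bar f_\theta$ is nondifferentiable on a nonempty relatively open part of it in the interior of $X$. A gate $z$ is *visible* if $\{z(\cdot,\theta)=0\}$ is a crease for a non-null set of $\theta\in\Theta$. Define

$$\operatorname{rank}z=\max_{\theta\in\mathbb R^P}\ \dim\operatorname{span}\{z(\cdot,\theta),\partial_{\theta_1}z(\cdot,\theta),\dots,\partial_{\theta_P}z(\cdot,\theta)\}-1,$$

where the span is taken among affine functions of $\mathbf x$. The maximum is attained outside a proper algebraic set. For a nonzero gate, the rank equals the dimension of the semialgebraic set of normalized coefficient vectors of $z(\cdot,\theta)$.

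**Definition 1.** *The crease rank $r$ is the largest rank of a visible gate, or $0$ if there is none.*

**Definition 2.** *The unit dimension $\rho$ is the least nonnegative integer satisfying one of the following conditions.*

1. *Each coordinate of $\mathbf x^{(L)}$ depends on a fixed set of at most $\rho$ input entries.*
2. *There are no hidden biases, and each such coordinate depends on a fixed set of at most $\rho+1$ input entries.*
3. *There are no hidden biases, each $\mathbf T^{(p)}$ with $p\le L$ is linear in its own block of $P_p\ge1$ parameters, and $\sum_p(P_p-1)\le\rho$.*

One always has $r\le\rho$ (Appendix F).

### B. Low-rank structure

An *array* is a bounded function $F:U\times V\to\mathbb C$. Define

$$e_N(F)=\sup_{\mu,\pi}\ \inf_{\operatorname{rank}F'\le N}\|F-F'\|_{L^2(\mu\otimes\pi)},\qquad [F]_{s,a}=\sup_{N\ge0}\frac{(N+1)^s\,e_N(F)}{\log^a(N+3)},$$

where $\mu,\pi$ are finitely supported probability measures and $a\ge0$. These quantities are invariant under transposition. They do not increase when $F$ is multiplied by a function of one variable with modulus at most one.

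Let $q,B\ge1$ be integers. We say that $F$ has a *$(q,s)$-chain with constant $B$* if, for all such $\mu,\pi$, it has a finite decomposition

$$F=\sum_{j\ge0}\sum_{l=1}^BF_{jl}$$

on the product of their supports, with two properties:

- The rows of $F_{jl}$ split into at most $B2^{jq}$ blocks, each of rank at most one.
- Every row of $F_{jl}$ has $L^2(\pi)$ norm at most $B2^{-jqs}$.

Chains are preserved under substitutions in either variable. The next three lemmas are proved in Appendices A–C.

**Lemma 1.** *Let $0<s\le1/2$. If $F$ or its transpose has a $(q,s)$-chain with constant $B$, then every array $E$ satisfies*

$$[FE]_{s,a+2}\le cB^3[E]_{s,a},$$

*where the product is entrywise and $c$ depends only on $q,s,a$.*

Thus the exponent $s$ survives any fixed number of multiplications, however the factors depend on one another.

**Lemma 2.** *Let $U\subset[-1,1]^n$ be semialgebraic of dimension at most $q$, where $q\ge1$. Let each $v\in V$ specify a fixed number of polynomials in $u$, of bounded degree, with sign vector $\tau(u,v)$.*

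*(a) The indicator that $\tau(u,v)$ takes a given value has a $(q,\frac1{2q})$-chain.*

*(b) Let $h(\cdot,v)$ be real and uniformly Lipschitz on the cube. Suppose that on each sign class it equals a polynomial whose first and second derivatives are uniformly bounded on the cube. Then, for real $t$, the array $e^{ith}$ on $U\times V$ has a $(q,\frac3{2q})$-chain with constant $O(1+t^2)$.*

Call a real array $F(\xi,\theta)$ *tame* if, for any $n$ objects, the set of vectors $(F(\xi_i,\theta))_{i\le n}$ contains a $1/n$-net in the maximum norm with at most $(2n)^c$ elements.

**Lemma 3.** *Let $F^{(1)},F^{(2)},\dots$ be tame, with $[F^{(i)}]_{s_i,a_i}<\infty$ and $0<s_i\le1/2$. Every dataset has an ordering in which, for all $i$ and $k$, the average of $F^{(i)}$ over any $k$ consecutive objects is uniformly within $\tilde O(k^{-1/2-s_i})$ of its full average. The hidden factors depend on $i$ and $F^{(i)}$.*

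### C. Convergence rates

**Theorem 1.** *Under Assumption 1, every dataset can be ordered so that, for all $k\le m$,*

$$\|\mathcal L_k-\mathcal L_m\|_\Theta=\tilde O\Big(k^{-\frac12-\frac{3}{2\max(\rho,3)}}\Big),$$

$$\|G_k-G_m\|_\Theta=\tilde O\Big(k^{-\frac12-\frac{1}{2\max(r,1)}}\Big),\qquad G\in\{\nabla_\theta\ell,\mathbf H,\mathbf H_O\}.$$

*The same bounds hold for any $k$ consecutive objects. Given a countable list of networks and balls with the same inputs and labels, one ordering serves all of them, with constants that also depend on the position in the list.*

**Theorem 2.** *Let Assumption 1 hold and let $r\ge1$. For each $G$ and each $k$ there is a dataset such that every summary $\widehat G$ of size $k$ satisfies*

$$\|\widehat G-G_m\|_\Theta=\begin{cases}\tilde\Omega\big(k^{-\frac12-\frac3{2r}}\big),&G=\ell,\\[2pt] \tilde\Omega\big(k^{-\frac12-\frac1{2r}}\big),&G\in\{\nabla_\theta\ell,\mathbf H,\mathbf H_O\}.\end{cases}$$

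The proofs are in Appendices D and E. Inverting the rates gives the sufficient sample size.

**Corollary 1.** *Let Assumption 1 hold. Up to constants and powers of $\log(1/\varepsilon)$, the worst-case number of objects needed for accuracy $\varepsilon$ is $\varepsilon^{-2r/(r+1)}$ for the gradient and both Hessians if $r\ge1$. It is $\varepsilon^{-2r/(r+3)}$ for the loss if $r=\rho\ge3$. These orders are the same for optimally ordered prefixes and for summaries.*

## V. Convolutions

We now compute $r$. Convolutions have stride one, no padding and freely trainable kernels. The input has $C_0$ channels and side $d$, at least the side $n$ of the receptive field. The head is a trainable linear layer, possibly preceded by global average pooling. "With biases" means one trainable bias per hidden channel.

Throughout this section, the interior of $\Theta$ contains either the origin or the point $\theta^\circ$ constructed in Appendix F, where the proofs are given. The radius is arbitrary.

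### A. 1D convolution

**Theorem 3.** *Let the kernel sizes be $\kappa_1,\dots,\kappa_L\ge2$ and put $n=1+\sum_p(\kappa_p-1)$. If each layer $p<L$ has at least $C_0$ channels, then $r=\rho=C_0n$ with biases, and $r=\rho=C_0n-1$ without hidden biases.*

**Corollary 2.** *Take one input channel, no hidden biases and a common kernel size $\kappa$ with $L(\kappa-1)\ge3$. The optimal worst-case exponent for the loss is*

$$\frac12+\frac{3}{2L(\kappa-1)},$$

*for any numbers of hidden channels and any $d\ge n$. In particular, the rate $\tilde O(1/k)$ is unattainable when $L(\kappa-1)>3$.*

### B. 2D convolution

**Theorem 4.** *Let the kernels have size $\kappa_p\times\kappa_p$, $\kappa_p\ge2$, and put $n=1+\sum_p(\kappa_p-1)$.*

*(a) If each layer $p<L$ has at least $C_0n$ channels, then $r=\rho=C_0n^2$ with biases, and $r=\rho=C_0n^2-1$ without hidden biases.*

*(b) If the input and all hidden layers have one channel and there are no hidden biases, then $r=\rho=\sum_p(\kappa_p^2-1)$.*

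So in two dimensions the number of channels affects the exponent. For a fixed kernel size, $r$ is linear in depth in case (b) and quadratic in case (a).

### C. Poolings

**Theorem 5.** *Consider a 2D network with biases and $\kappa\times\kappa$ kernels, $\kappa\ge3$. Insert one max or average pooling layer, with window $S\times S$ and stride $S\ge2$, after the ReLU of layer $l<L$. Put*

$$n=S+(\kappa-1)\big(l+S(L-l)\big).$$

*If each layer $p<L$ has at least $C_0n^2$ channels, then $r=\rho=C_0n^2$.*

Here $L$ counts the convolutional layers. Both poolings give the same exponents, and these increase strictly as the pooling moves toward the output.

### D. Fully connected head

A hidden fully connected layer is a convolution whose kernel covers the whole feature map.

**Corollary 3.** *In Theorem 3 or Theorem 4(a), with biases, let layer $L$ be fully connected, so that $n=d$. Then $r=\rho=D$. This remains true if further fully connected ReLU layers with biases are inserted before the output.*

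Taking $L=1$ covers fully connected networks of any depth.

## VI. Examples

The table lists optimal exponents given by the theorems, for one input channel and balls as in Section V. A random order gives $1/2$. We ran no experiments.

| Hidden layers | $r$ | Loss | Gradient, Hessians |
|---|---|---|---|
| Two 1D layers, $\kappa=3$, no biases | 4 | $7/8$ | $5/8$ |
| One $3\times3$ layer, biases | 9 | $2/3$ | $5/9$ |
| Two $3\times3$ layers, one channel, no biases | 16 | $19/32$ | $17/32$ |
| Two $3\times3$ layers, at least 5 channels, no biases | 24 | $9/16$ | $25/48$ |
| Fully connected on $28\times28$ images, biases | 784 | $\frac12+\frac3{1568}$ | $\frac12+\frac1{1568}$ |

## VII. Discussion

The obstruction to the rate $1/k$ comes from the creases. With infinitely differentiable activations and no max pooling, all arrays are smooth. Appendix D and Lemma 3 then give $\tilde O(1/k)$ for every fixed architecture. For ReLU networks of large crease rank, even synthetic data improve the worst-case Monte Carlo exponent only slightly.

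The results have three limitations. First, the hidden constants and logarithmic powers can be very large, so the upper bounds are not practical estimates. Second, the hard dataset in Theorem 2 depends on $k$, and a particular dataset may be much easier. Third, the bounds for the loss need not match when $r<\rho$. We leave that exponent open. For the gradient and the Hessians there is no such gap.

## VIII. Conclusion

Under Assumption 1, a positive crease rank determines the best worst-case convergence exponent of the gradient and the Hessian. It also determines that of the loss when $r=\rho\ge3$. In these cases, reordering the data is as effective as synthesizing it, up to logarithms. For the ConvNets of Section V, the exponents are explicit functions of depth, kernel size, channels and pooling position.

## Appendix A. Proof of Lemma 1

By symmetry, assume that $F$ has the chain. Fix $\mu,\pi$ and $N$, and put

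$$J=\lceil\log_2(N+2)\rceil,\qquad N_j=\Big\lfloor \frac{N}{B^2J2^{jq}}\Big\rfloor .$$

On a nonzero block, $F_{jl}(u,v)=\phi(u)\psi(v)$. Apply the definition of $e_{N_j}(E)$ to the normalizations of $|\phi|^2\mu$, restricted to the block, and $|\psi|^2\pi$. Multiply the resulting approximant by $\phi\psi$. This approximates $F_{jl}E$ on the block with rank at most $N_j$. The error is at most $e_{N_j}(E)$ times the norm of $F_{jl}$ on that block.

The blocks are disjoint, so their squared errors add. Hence $F_{jl}E$ has an approximant of rank at most $B2^{jq}N_j$ and error at most $B2^{-jqs}e_{N_j}(E)$. Since $N_j=0$ for $j\ge J$, the ranks sum to at most $N$. Therefore

$$e_N(FE)\le B^2\sum_{j\ge0}2^{-jqs}e_{N_j}(E).$$

We have $N_j+1\ge(N+1)/(B^2J2^{jq})$. So each summand with $j<J$ is at most

$$(B^2J)^s(N+1)^{-s}\log^a(N+3)\,[E]_{s,a}.$$

The remaining summands total at most $c2^{-Js}e_0(E)\le c(N+1)^{-s}[E]_{s,a}$. As $s\le1/2$, the claim follows. □

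## Appendix B. Proof of Lemma 2

We use two published facts.

- On a fixed semialgebraic set of dimension at most $q$, any $N$ polynomials of bounded degree realize $O(N^q)$ sign vectors. This is [24], applied to the Zariski closure.
- Suppose a set system has $O(N^q)$ traces on any $N$ points. Then, for $0<\delta\le1$, any subfamily whose pairwise symmetric differences have probability at least $\delta$ has $O(\delta^{-q})$ members [25], [21, Ch. 5]. The statement for arbitrary probability measures follows from the finite one by sampling.

Given $\pi$, define a metric on $U$ by

$$\operatorname{dist}(u,u')=\|u-u'\|_\infty+\pi\{v:\tau(u,v)\ne\tau(u',v)\}.\tag{1}$$

Draw a random polynomial as follows. With probability $1/2$, draw $v\sim\pi$ and take a random one of its polynomials, with a random sign. Otherwise take a random coordinate of $u$ minus a uniform number in $[-1,1]$. Associate with $u$ the set of polynomials positive at $u$. The symmetric difference of two such sets has probability at least $c\operatorname{dist}(u,u')$. By the two facts, $\delta$-separated sets for (1) have $O(\delta^{-q})$ points, uniformly in $\pi$.

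In the support of $\mu$, choose maximal $2^{-j}$-separated sets $\mathcal N_j$. For some $j^*$, the set $\mathcal N_{j^*}$ is the whole support. Put $u_{j^*}=u$, and let $u_{j-1}$ be a nearest point of $\mathcal N_{j-1}$ to $u_j$, chosen as a function of $u_j$. Then

$$\operatorname{dist}(u_j,u_{j-1})\le2^{1-j},\qquad \operatorname{dist}(u,u_j)\le2^{1-j}.$$

The blocks at level $j$ are the sets on which $u_j$ is constant. There are $O(2^{jq})$ of them.

(a) Telescope the indicator as

$$F(u,\cdot)=F(u_0,\cdot)+\sum_{j\ge1}\big(F(u_j,\cdot)-F(u_{j-1},\cdot)\big).$$

Within a block, the rows of term $j$ are equal. Their norm is $O(2^{-j/2})$.

(b) Let $F=e^{ith}$. Let $g$ be the polynomial representing $h(\cdot,v)$ on the sign class of $u_j$, and let $Y_j(\cdot,v)$ be the first-order Taylor polynomial of $e^{itg}$ at $u_j$. Then $F=Y_0+\sum_{j\ge1}(Y_j-Y_{j-1})$. On a block,

$$(Y_j-Y_{j-1})(u,v)=\psi_0(v)+\sum_{l=1}^n2^j(u-u_j)_l\,\psi_l(v),$$

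where $\psi_0=F(u_j,\cdot)-Y_{j-1}(u_j,\cdot)$ and $\psi_l=2^{-j}\partial_l(Y_j-Y_{j-1})$. Each summand has rank at most one, and its factor depending on $u$ has modulus at most $2$.

If $\tau(u_j,v)=\tau(u_{j-1},v)$, both Taylor polynomials come from the same smooth function, so $|\psi_l(v)|\le c(1+t^2)4^{-j}$ for all $l$. The other $v$ have probability at most $2^{1-j}$. For them, the Lipschitz and derivative bounds give $|\psi_l(v)|\le c|t|2^{-j}$. Thus

$$\|\psi_l\|_{L^2(\pi)}\le c(1+t^2)2^{-3j/2}.$$

The term $Y_0$ splits in the same way, with bounds $c(1+|t|)$. □

## Appendix C. Proof of Lemma 3

**One subspace for all parameters.** Fix $n$ objects and a tame array $F$, and let $\mathcal V\subset\mathbb R^n$ be its net. For every probability measure on $\mathcal V$, some real orthogonal projection $\Pi$ of rank at most $N$ satisfies

$$\mathbb E\,v^\top(I-\Pi)v\le n\,e_N(F)^2.$$

Here we use that a real matrix has a real best low-rank approximation. Apply the minimax theorem on the convex set $\{0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le N\}$. It gives one such matrix satisfying the bound for every $v\in\mathcal V$. Its eigenvectors with eigenvalue above $1/2$ span a subspace $W$ with

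$$\dim W\le2N,\qquad \min_{w\in W}\|v-w\|_2\le\sqrt{2n}\,e_N(F)\quad(v\in\mathcal V).\tag{2}$$

**Halving.** We use the Lovett–Meka theorem [26]. Let $\chi\in[-1,1]^n$, $v_j\in\mathbb R^n$ and $\lambda_j\ge0$, with $\sum_je^{-\lambda_j^2/16}\le n/16$. Then some $\chi'\in[-1,1]^n$ has at least half its coordinates in $\{\pm1\}$ and satisfies

$$|\langle\chi'-\chi,v_j\rangle|\le\lambda_j\|v_j\|_2\quad\text{for all }j.$$

The original statement has finitely many constraints and coordinates arbitrarily close to $\pm1$. This form follows by compactness.

Start from $\chi=0$, and suppose that $n'\ge64$ coordinates are not yet $\pm1$. On these coordinates, take the net $\mathcal V_i$ of $F^{(i)}$ and its subspace $W_i$ from (2), with $N=\lfloor n'/(128i^2)\rfloor$. Impose the following constraints:

- $\lambda=0$ for the all-ones vector and for a basis of each $W_i$;
- $\lambda=4\sqrt{\log(2^i|\mathcal V_i|)}$ for the component orthogonal to $W_i$ of each $v\in\mathcal V_i$.

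The exponential sum is at most $1+n'/32+1\le n'/16$, so the theorem applies. The step changes each signed sum of $F^{(i)}$ by $\tilde O(n^{1/2-s_i})$, uniformly in $\theta$. This includes an error of at most $2$ from the net.

After $O(\log 2n)$ steps, fewer than $64$ coordinates remain. Round them, and change $O(1)$ signs so that the two classes have sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $n\ge2$, the average over either class differs from the average over all $n$ objects by $\tilde O(n^{-1/2-s_i})$.

**Ordering.** Halve the dataset recursively and list the leaves from left to right. A parent is between $3/2$ and $3$ times as large as its child. Summing over ancestors, the average over a node of size $n$ is within $\tilde O(n^{-1/2-s_i})$ of the full average.

An interval of $k$ leaves is a disjoint union of nodes, at most two at each depth. Nodes of size at most $k$ occur at $O(\log2k)$ depths. A node of size $n\le k$ contributes $k^{-1}\tilde O(n^{1/2-s_i})$ to the error. Since $s_i\le1/2$, the total is $\tilde O(k^{-1/2-s_i})$. □

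## Appendix D. Proof of Theorem 1

For a uniformly absolutely convergent series of arrays, giving term $i$ the rank $\lfloor N/(2i^2)\rfloor$ shows that

$$\Big[\sum_{i\ge1}F_i\Big]_{s,a}\le\sum_{i\ge1}(2i^2)^s[F_i]_{s,a}.\tag{3}$$

Suppose an array is, for each label, the restriction of a smooth function of $(\mathbf x,\theta)$. After a smooth cutoff, it has a Fourier series with rank-one terms whose coefficients decay faster than any power. By (3), it has $[\,\cdot\,]_{s,0}<\infty$ for every $s$.

**The loss.** Put $q=\max(\rho,3)$ and $s=3/(2q)$. Write each coordinate of $\mathbf x^{(L)}$ as $\alpha_jh_j(u,v)$, according to the three cases of Definition 2.

1. Let $u$ consist of the input entries on which it depends, $v=\theta$ and $\alpha_j=1$.
2. Let $\alpha_j$ be the maximum norm of these entries, $u$ their normalization and $v=\theta$.
3. Let $\alpha_j$ be the product of the maximum norms of the weight blocks, $u$ the tuple of normalized blocks and $v=\mathbf x$.

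Cases 2 and 3 use positive homogeneity, and a zero vector is normalized arbitrarily. In each case, $u$ ranges over a semialgebraic set of dimension at most $q$, and $\alpha_j$ is a bounded function of $\mathbf x$ alone or of $\theta$ alone. Lemma 2(b) applies to $h_j$, with the gates as the polynomials.

For each label, the loss is a smooth function of the bounded variables $\theta$, $(\alpha_j)$ and $(h_j)$. Cut this function off and expand it in a Fourier series. Each term is a rapidly decaying coefficient times unimodular one-variable factors times $\prod_je^{it_jh_j}$. Apply Lemma 1 once for each $j$, starting from the constant array. For a fixed $a$, it bounds $[\prod_je^{it_jh_j}]_{s,a}$ by a polynomial in the frequencies. Listing the frequencies by increasing norm, (3) gives $[\ell]_{s,a}<\infty$. The loss is uniformly Lipschitz in $\theta$, so it is tame.

**The derivatives.** Put $q=\max(r,1)$ and $s=1/(2q)$. Let $z_1,\dots,z_J$ be the visible gates and $\tau(\mathbf x,\theta)$ their sign vector. Every crease is the zero set of a gate. After removing a null set from $\Theta$, we may therefore assume that no $z_j(\cdot,\theta)$ is constant and that every crease is the zero set of some $z_j$.

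Fix such a $\theta$ and an open cell cut out by the $z_j$ in the interior of $X$. Subdivide the cell by the hyperplanes of all other gates. Two subcells sharing a facet carry the same affine function, since otherwise that facet would lie on a crease. The cell is convex, so $\bar f_\theta$ equals one piece on the whole cell and on its closure. Each sign class in $X$ lies in the closure of one cell. Hence there is a table $\iota_\theta$ with

$$\bar f_\theta(\mathbf x)=g_{\iota_\theta(\tau(\mathbf x,\theta))}(\mathbf x,\theta)\qquad(\mathbf x\in X).$$

Fix an entry of $G$, and let $E_i$ be that entry computed with $g_i$ in place of $\bar f$. It is a smooth array. Define

$$F=\sum_{\tau,i}\mathbf 1[\iota_\theta(\tau)=i]\ E_i\prod_{j=1}^J\mathbf 1[\operatorname{sign}z_j(\mathbf x,\theta)=\tau_j].\tag{4}$$

For fixed $\mathbf x$ and almost every $\theta$, any two polynomials $g_i(\mathbf x,\cdot)$ that agree at $\theta$ are identical. By continuity, $\bar f$ then agrees near $\theta$ with every piece that has the correct value at $\theta$. So for each object, (4) equals the chosen entry almost everywhere.

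Each sign indicator in (4) satisfies Lemma 2(a), with $u$ the normalized coefficient vector of $z_j(\cdot,\theta)$ and $v=\mathbf x$. Lemma 1 and (3) give $[F]_{s,2J}<\infty$.

On $n$ objects, there are only polynomially many combinations of a table and sign vectors. Within one combination, $F$ is uniformly Lipschitz in $\theta$. Hence $F$ is tame.

Now apply Lemma 3 to the loss and all these entries, for all networks in the list. □

## Appendix E. Proof of Theorem 2

**Step 1: one isolated crease.** Take a visible gate $z$ of rank $r$. Choose $\theta_0$ in the interior of $\Theta$ at which $z$ gives a crease. By avoiding finitely many proper algebraic sets, we also arrange the following:

- The rank of $z$ is attained at $\theta_0$.
- A gate that vanishes identically in $\mathbf x$ at $\theta_0$ is the zero polynomial.
- A gate proportional to $z$ at $\theta_0$ is linearly dependent with $z$ at every $\theta$.

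Choose an interior point $\mathbf x_0$ in the nondifferentiable part of the crease, at which no nonproportional gate vanishes and $\nabla_\theta z(\mathbf x_0,\theta_0)\ne0$. The last condition can be met because $r\ge1$.

Near $(\mathbf x_0,\theta_0)$, the sign of $z$ determines the signs of all gates. So $\bar f$ equals one piece on each side. The difference of these pieces is affine in $\mathbf x$ and vanishes where $z$ does. Thus, locally,

$$\bar f_\theta(\mathbf x)=g(\mathbf x,\theta)+\gamma(\theta)\,\sigma(z(\mathbf x,\theta)),\tag{5}$$

where $\gamma$ is analytic and $\gamma(\theta_0)$ is a nonzero centered vector.

Let $W$ be the $(r+1)$-dimensional span defining the rank at $\theta_0$. Evaluation at $\mathbf x_0$ is a nonzero functional on $W$. Complete it to a basis of $W^*$ by $r$ partial derivatives in $\mathbf x$. Vary only these $r$ input entries around $\mathbf x_0$. Restriction then maps $W$ onto the affine functions on this slice.

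Choose coordinates $(u,t)\in\mathbb R^{r-1}\times\mathbb R$ on the slice, centered at $\mathbf x_0$, with $z(\cdot,\theta_0)=t$. Then

$$z=\lambda(\theta)\big(t-a(\theta)\cdot u-b(\theta)\big),\qquad \lambda(\theta_0)=1,$$

and $\theta\mapsto(a,b)$ is a submersion at $\theta_0$. Extend it to analytic coordinates $(a,b,\eta)$ centered at $\theta_0$. Let $\mu$ and $\pi$ be uniform on boxes of small half-side $\delta$ in $(u,t)$ and $(a,b,\eta)$. The $L^2(\pi)$ norm of an entry is at most $\|\cdot\|_\Theta$.

**Step 2: the jump is nonzero.** Put $\nu=1$ for the loss and $\nu=0$ otherwise. Let $\Psi=(t-a\cdot u-b)_+^\nu$, read as an indicator when $\nu=0$. For a suitable label and entry of $G$, equation (5) gives the form

$$F=F_0+F_1\Psi,\qquad F_0,F_1\text{ analytic},\quad F_1(0)\ne0.$$

Indeed, $\gamma$ is not a constant vector, so $\langle\mathbf p-\mathbf e_y,\gamma\rangle\ne0$ for some $y$. This number is $F_1(0)$ for the loss. The gradient jumps by this number times $\nabla_\theta z\neq0$. For both Hessians, the rows belonging to $\beta$ form the matrix $\mathbf A\mathbf J$. It jumps by $\mathbf A\gamma\,(\nabla_\theta z)^\top$, which is nonzero because $\mathbf A$ annihilates only constant vectors.

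**Step 3: singular values of $\Psi$.** Write $\operatorname{sv}_N$ for the $N$-th singular value of the integral operator from $L^2(\mu)$ to $L^2(\pi)$ defined by an array. We show that

$$\operatorname{sv}_N(\Psi)\ge cN^{-\alpha},\qquad \alpha=\frac12+\frac{2\nu+1}{2r}.\tag{6}$$

Take a smooth nonzero bump $\chi(u,t)\ge0$ supported inside the box. Make its support so small that $|t-a\cdot u|<\delta$ there for all admissible $a$. For large $Q$, put

$$\mathcal K=\{(\zeta,\omega)\in\mathbb R^{r-1}\times\mathbb R:\ 0<\omega\le Q,\ \|\zeta\|_\infty\le\delta\omega\}.$$

Let $\mathbb B$ be the unit ball and $M>2$ a large constant. Let $\Gamma$ consist of the points $j\in M\mathbb Z^r$ with $j+\mathbb B\subset\mathcal K$. Then $|\Gamma|\asymp Q^r$. For $w\in\mathbb C^\Gamma$, put

$$\phi(u,t)=\chi(u,t)\sum_{j\in\Gamma}w_je^{ij\cdot(u,t)}.$$

The Leibniz rule and Parseval's identity give $\|\partial_t^{\nu+1}\phi\|_2\le cQ^{\nu+1}\|w\|_2$. The triangle inequality on the disjoint balls $j+\mathbb B$ gives

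$$\|\widehat\phi\|_{L^2(\mathcal K)}\ge\Big(\|\widehat\chi\|_{L^2(\mathbb B)}-\sum_{0\ne j\in M\mathbb Z^r}\|\widehat\chi\|_{L^2(j+\mathbb B)}\Big)\|w\|_2\ge c\|w\|_2,$$

since $\widehat\chi$ decays rapidly and $M$ is large.

Integration by parts shows that the operator sends $\partial_t^{\nu+1}\phi$ to a fixed nonzero multiple of $\int\phi(u,a\cdot u+b)\,du$. This function vanishes for $|b|\ge\delta$. Its Fourier transform in $b$ is $\widehat\phi(-\omega a,\omega)$. By Plancherel's theorem and the substitution $\zeta=-\omega a$, its squared norm is at least

$$cQ^{-(r-1)}\|\widehat\phi\|^2_{L^2(\mathcal K)}\ge cQ^{-(r-1)}\|w\|_2^2.$$

So the operator is bounded below by $cQ^{-(r+1)/2-\nu}$ on a space of dimension $|\Gamma|$. This proves (6).

**Step 4: removing the smooth factors.** We have $\Psi=F/F_1-F_0/F_1$. Choose $\delta$ so that the power series of $1/F_1$ and $F_0/F_1$ converge absolutely on the doubled boxes. Truncate both at degree $\lceil3\log_2N\rceil$. The uniform error is $O(N^{-3})$, and each truncation has at most $M'=O(\log^cN)$ monomials. The supremum norms of the monomials have bounded sum.

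Each monomial is a function of $(u,t)$ times a function of $(a,b,\eta)$. Replacing $F$ by its best rank-$N$ approximation in operator norm therefore gives

$$\operatorname{sv}_{M'(N+1)+1}(\Psi)\le c\operatorname{sv}_{N+1}(F)+cN^{-3}.$$

Since $\alpha\le2$, equation (6) yields $\operatorname{sv}_{N+1}(F)=\tilde\Omega(N^{-\alpha})$.

**Step 5: counting summaries.** Now let $F$ denote the chosen entry of $G$ for arbitrary objects. Use the metric (1) on $X$, with all gates and the measure $\pi$. For equal labels,

$$\|F(\mathbf x,y,\cdot)-F(\mathbf x',y,\cdot)\|_{L^2(\pi)}^2\le c\operatorname{dist}(\mathbf x,\mathbf x'),$$

because equal gate signs select the same smooth formula. By the packing bound in Appendix B, these functions have covering numbers polynomial in the inverse accuracy. Discretizing the $k$ functions and the $k$ weights shows that, for $k\ge2$ and $\varepsilon\ge k^{-3}$, the summaries have an $\varepsilon$-net of size $k^{ck}$ in $L^2(\pi)$.

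Suppose every dataset has a summary with error at most such an $\varepsilon$. Let $\mathcal M$ be the set of all dataset averages of $F$. Then the closure of $\mathcal M-\mathcal M$ has a $5\varepsilon$-net of size $k^{2ck}$.

If $\phi$ is real, has mean zero and satisfies $\|\phi\|_{L^2(\mu)}\le1$, then $\phi\mu$ is a difference of two probability measures. Approximating both by samples shows that $\int F\phi\,d\mu$ belongs to this closure. The closure therefore contains an $N$-dimensional ball of radius $\operatorname{sv}_{N+1}(F)$.

Covering that ball at half its radius requires at least $2^N$ points. Take $N=\lceil2ck\log_2k\rceil+1$. Then

$$10\varepsilon>\operatorname{sv}_{N+1}(F)=\tilde\Omega(k^{-\alpha}).$$

For large $k$, the value $\varepsilon=\operatorname{sv}_{N+1}(F)/10$ exceeds $k^{-3}$ and violates this inequality. So some dataset has no summary with that error. Smaller $k$ follow by adjusting the constant, since a summary can be padded with zero weights. □

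## Appendix F. Proofs for Section V

**The bound $r\le\rho$.** A crease of $\bar f_\theta$ is a crease of some coordinate of $\mathbf x^{(L)}$. Its normal is supported on the input entries on which that coordinate depends. So for a visible gate, all input coefficients outside one such set vanish on a non-null set of parameters, and hence identically. Without hidden biases, the constant coefficient vanishes too. This handles cases 1 and 2 of Definition 2. In case 3, the normalized coefficient vector depends only on the normalized weight blocks.

In each theorem, Definition 2 shows that $\rho$ is at most the claimed value. It remains to find a visible gate of that rank. A gate is visible if it is nonconstant in $\mathbf x$ and (5) holds near one of its zeros in the interior of $X\times\Theta$. Its rank may then be computed at any other parameter value. We always choose the head so that the first logit sums or averages the last hidden layer and the other logits are zero.

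**Theorems 3 and 4: visibility.** At $\theta^\circ$, let the biases be zero and all kernel entries positive, with one exception. In output channel 1 of layer $L$, make the last spatial tap negative in every input channel. On positive inputs, all units outside this channel are strictly active.

Let $z$ be the gate at the first position of this channel, with all earlier units active. Its coefficient at the first pixel of its window is positive, and at the last pixel is negative. So it vanishes at positive interior points of $X$. The gates at other positions are nonzero and do not involve the first pixel. We can thus choose such a point at which none of them vanishes, and (5) holds there. Positive multiples of $\theta^\circ$ work equally well and approach the origin.

**Theorems 3 and 4: rank.** Identify filters with polynomials, so that convolution is multiplication. In 1D, a chain of single channels realizes every polynomial of degree $n-1$ with distinct real roots. These form an open set. Use one chain for each input channel and add the chains in layer $L$.

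In 2D, write an $n\times n$ filter as $\sum_{i=0}^{n-1}Y^ip_i(Z)$. If $p_i$ lies in the same open set, its term is realized by one chain. So $C_0n$ channels suffice.

In both cases, the filters of $z$ contain an open subset of all filters on the window. The last bias, if present, varies the constant term freely. By Sard's theorem, the coefficient map has a surjective differential somewhere. This gives the claimed ranks.

In Theorem 4(b), the filter is a product of $L$ bivariate polynomials. By unique factorization, it determines its factors up to scaling and finitely many choices. The normalized filters therefore have dimension $\sum_p(\kappa_p^2-1)$.

**Theorem 5.** Assign to each of the $C_0n^2$ entries $i$ of the first window its own channel and a spatial path to the first position of layer $L$. Let $t^i$ be the position of this path in layer $l$. Assign arbitrary positions to any spare channels.

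We first realize the pattern in which channel $i$ of layer $l$ is active only at $t^i$, and all other convolutional layers below $L$ are fully active. Let every input channel equal

$$\tfrac14\big(\cos(t_1/d)+\cos(t_2/d)\big).$$

Let the layers below $l$ copy this signal and add the bias $1$.

A real three-tap filter with zero sum along one axis annihilates constants and the wave along the other axis. It multiplies the wave along its own axis by $(1-e^{i/d})(a+be^{i/d})$, which is an arbitrary complex number as $a,b$ range over the reals. Adding two such filters, channel $i$ of layer $l$ can produce

$$\cos\big((t_1-t_1^i)/d\big)+\cos\big((t_2-t_2^i)/d\big).$$

This has a unique maximum at $t^i$. A suitable bias makes it positive there and negative elsewhere. Large biases make the later layers active. The pattern persists under small perturbations. With this pattern, either pooling passes a fixed positive multiple of the value at $t^i$.

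Let $z$ be the resulting gate at the first position of channel 1 in layer $L$. With the pattern frozen, single-tap kernels along the assigned paths make $z$ an arbitrary affine function on the window. So its rank is $C_0n^2$.

For visibility, perturb the weights that realize the pattern so that $z$ depends on the corner pixel. No other position of layer $L$ sees that pixel. Perturb the input so that the value of $z$ differs from the values at all other positions of its channel. Then choose the bias of that channel to make $z$ vanish. This defines $\theta^\circ$, and (5) holds. Multiplying the kernel and bias of layer $p$ by $\lambda$ and $\lambda^p$, and the head by $\lambda$, preserves all signs. As $\lambda\downarrow0$, the point approaches the origin.

**Corollaries 2 and 3.** Corollary 2 follows from Theorems 1–3. For Corollary 3, give any added layers small positive weights and biases. They are then strictly active and transmit the crease of rank $D$ to the first logit. Finally, $\rho\le D$. □
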